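\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cp}{\mathsf{Cap}_x}
\newcommand{\MRC}{\texttt{MRC}}
\newcommand{\MMRC}{\texttt{MMRC}}
\newcommand{\PU}{\texttt{PrivUnit}\ensuremath{_2}}
\newcommand{\Subsel}{\texttt{Subset Selection}}
\newcommand{\mrc}{\mathtt{mrc}}
\newcommand{\mmrc}{\mathtt{mmrc}}
\newcommand{\pu}{\mathtt{pu}}
\newcommand{\sss}{\mathtt{ss}}
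\newcommand{\TV}[1]{\lVert #1\rVert_{\mathsf{TV}}}

\title{A Short Proof of Optimal Compression\\ for Locally Differentially Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Shah, Chen, Ball\'e, Kairouz and Theis proved that Modified Minimal Random Coding (\MMRC) reduces the messages of \PU{} and \Subsel{} to $O(\eps)$ bits, with no loss in $\eps$-local differential privacy and an arbitrarily small loss in accuracy. We give a short, self-contained proof. The output of \MMRC{} is exactly a mixture of the target mechanism and the reference distribution, and the mixing weight is the normalized mean deviation of a binomial variable. The accuracy guarantees follow from this identity and the variance of the binomial distribution. The same argument halves the coefficient of $\eps$ in the number of bits for \PU{}, and for \Subsel{} on alphabets of size at least $1+e^\eps$.
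\end{abstract}

\section{Introduction}

In federated learning and analytics, a server computes statistics of data that stay on the devices of its users. Each user's message should reveal little, be short, and still allow an accurate estimate. The first requirement is usually expressed as $\eps$-local differential privacy ($\eps$-LDP). Under this constraint, the benchmarks for accuracy are \PU{} for means \citep{BDFKR18} and \Subsel{} for frequencies \citep{YB18}. For fixed $\eps$, the messages of both grow linearly with the dimension.

\citet{SCBKT22} showed that shared randomness removes this cost. In their scheme, \MMRC, the user sends the index of one of $N=e^{O(\eps)}$ shared random candidates. Their main result is that this index is $\eps$-LDP and that, after debiasing, the selected candidate is nearly as accurate as the uncompressed report. The proof uses case-by-case bounds on Kullback--Leibler divergences for the general statement, followed by separate bias calculations and concentration arguments for each of the two mechanisms. We therefore ask: \emph{is there one elementary reason for all of these guarantees?} There is: the law of the selected candidate can be computed exactly, in a few lines.

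\subsection{Our Contributions}

Let $q_x$ be the output law of the target mechanism on input $x$, and let $p$ be the law of a candidate. We show that the candidate selected by \MMRC{} has law
\[
(1-\eta)\,q_x+\eta\,p,\qquad\text{where}\qquad \eta\le\frac{1}{2\sqrt{N\mu(1-\mu)}},
\]
$\mu$ is the measure of the set favored by the mechanism, and $\eta$ does not depend on $x$ (see Theorem~\ref{thm:mixture}). Compression thus shrinks the signal by the known factor $1-\eta$. Dividing by this factor removes the bias and gives an exact formula for the mean squared error (see Lemma~\ref{lem:debias}).

From this we recover the main result of \citet{SCBKT22} in full, for the same encoder and the same estimators. It consists of the privacy and utility of \MMRC{} (their Theorems 3.4 and 3.5; see Theorems~\ref{thm:privacy} and~\ref{thm:utility}) and the unbiased, near-lossless compression of \PU{} and \Subsel{} (their Lemmas and Theorems 4.1 and 5.1; see Sections~\ref{sec:mean} and~\ref{sec:freq}).\footnote{We follow the numbering of arXiv:2111.00092.} Our hypotheses on $N$ are weaker than theirs and our error bounds are at least as strong. We need no divergences, exponential tail bounds or special functions, and we invoke none of their lemmas.

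Two further statements are not needed for the main result. Theorem~\ref{thm:mrc} gives a direct proof of their utility bound for unmodified Minimal Random Coding. Corollary~\ref{cor:general} extends the guarantees of \MMRC{} from cap-based mechanisms to all $\eps$-LDP mechanisms. Complete proofs are in the Appendix.

\subsection{Related Work}

\citet{BS15} and \citet{BNS19} compress local randomizers by rejection sampling from public candidates. \citet{CKO20} attain the optimal order of error for means and frequencies with $O(\eps)$ bits. \citet{FT21} preserve the constants as well, without shared randomness, by sending a seed of a pseudorandom generator. The \MMRC{} algorithm, the class of cap-based mechanisms, the debiased estimators, and the idea of obtaining privacy by confining the selection probabilities to a fixed interval are all due to \citet{SCBKT22}. What we replace is their analysis of accuracy.

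We know of no other proof of their theorems; later schemes have different guarantees. \citet{LCOL24} simulate any $\eps$-LDP mechanism exactly, with privacy parameter $2\alpha\eps$ for $\alpha>1$. \citet{NPL23} simulate \Subsel{} exactly with $\log_2(d/\gcd(d,s))$ bits, where $d$ is the alphabet size and $s$ the subset size; this can equal $\log_2 d$. \citet{ICOWN23} estimate means by favoring the $k$ closest vertices of a randomly rotated simplex. Our formula~\eqref{eq:pi} displays \MMRC{} as a version of their $k$-closest rule, with $k=N\mu$, candidates ranked by cap membership, and ties shared equally.

The calculation closest to ours is in \citet[Corollary~1]{BL26}. They simulate a randomized response channel exactly, at a slightly larger privacy parameter, by constructing a flow. Their cut condition contains the same truncated binomial mean as our equation~\eqref{eq:capmass}, and they also control it by a standard deviation. Here that quantity determines the whole output law of an explicit encoder at the original privacy level.

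The side results use known ideas. Second-moment analysis of self-normalized importance sampling, used for Theorem~\ref{thm:mrc}, is standard \citep[e.g.,][]{APSS17}. Corollary~\ref{cor:general} uses the privacy blanket of \citet{BBGN19} and the refinement of an LDP mechanism into a staircase mechanism \citep{KOV16,AG25,GNCI26}.

\section{Preliminaries}

\subsection{Local Differential Privacy and Shared Randomness}

Fix $\eps>0$. A mechanism $q$ assigns to each $x\in\cX$ a probability law $q_x$ on $\cZ$. It is $\eps$-LDP if $q_x(A)\le e^\eps q_{x'}(A)$ for all inputs $x,x'$ and all events $A$. A protocol may also use randomness that is independent of $x$ and known to the server. We then require the message to be $\eps$-LDP for every fixed value of this randomness. As in \citet{SCBKT22}, different users have independent randomness, and output laws and expected errors are averaged over it. We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm.

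\subsection{\texorpdfstring{PrivUnit$_2$}{PrivUnit2}}

Let $d\ge2$, let $\cX=\cZ$ be the unit sphere of $\mathbb{R}^d$, and let $p$ be uniform on $\cZ$. For $\gamma\in[0,1)$, the set $\Cp=\{z:\langle z,x\rangle\ge\gamma\}$ has measure $\mu=p(\Cp)\in(0,1/2]$. \PU{} outputs a uniform point of $\Cp$ with probability $p_0\in[1/2,1)$, and a uniform point of the complement otherwise. We exclude $p_0=\mu=1/2$, where the output is independent of $x$. The density of $q_x$ with respect to $p$ is $a=p_0/\mu$ on the cap and $b=(1-p_0)/(1-\mu)$ elsewhere. We allow any parameters that make the mechanism $\eps$-LDP, that is, $a\le e^\eps b$.

By symmetry about the axis through $x$, we have $\E_{q_x}[z]=m_\pu x$, where
\begin{equation}\label{eq:mpu}
m_\pu=p_0\,\E_p[\langle z,x\rangle\mid z\in\Cp]+(1-p_0)\,\E_p[\langle z,x\rangle\mid z\notin\Cp].
\end{equation}
This is a strictly increasing affine function of $p_0$ that vanishes at $p_0=\mu$. Hence $m_\pu>0$, and the estimator $\hat x^\pu=z/m_\pu$ is unbiased.

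\subsection{Subset Selection}

Let $d\ge2$, let $\cX=\{e_1,\dots,e_d\}$ be the standard basis of $\mathbb{R}^d$, and put $s=\lceil d/(1+e^\eps)\rceil$. Let $p$ be uniform on the set $\cZ$ of vectors in $\{0,1\}^d$ with exactly $s$ ones. The set $\Cp=\{z:\langle z,x\rangle=1\}$ has measure $\mu=s/d$. \Subsel{} has density $a=e^\eps b$ on the cap and $b$ elsewhere, with $b$ fixed by normalization. Again write $p_0=q_x(\Cp)=a\mu$.

The coordinate $\langle z,x\rangle$ has mean $p_0$, and by symmetry each other coordinate has mean $(s-p_0)/(d-1)$. Thus $\E_{q_x}[z]=m_\sss x+\beta_\sss\mathbf{1}$, where
\begin{equation}\label{eq:mss}
\beta_\sss=\frac{s-p_0}{d-1}\ge0,\qquad m_\sss=p_0-\beta_\sss=\frac{d\,(p_0-\mu)}{d-1}>0 .
\end{equation}
Put $u=\mathbf{1}/d$. Since $m_\sss+d\beta_\sss=s$, the usual unbiased estimator can be written as
\begin{equation}\label{eq:xss}
\hat x^\sss=\frac{z-\beta_\sss\mathbf{1}}{m_\sss}=u+\frac{z-su}{m_\sss}.
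\end{equation}

\section{Main Results}

We first treat Minimal Random Coding, and then compute the output law of its modified version. In both schemes, the shared randomness is a list of independent candidates $z_1,\dots,z_N\sim p$. The user sends an index $K\in[N]$ using $\lceil\log_2N\rceil$ bits, and the server reads off $z_K$.

\subsection{Minimal Random Coding (\texorpdfstring{\MRC}{MRC})}

\MRC{} \citep{HPH19} selects $k$ with probability $\pi^\mrc(k)$ proportional to $w(z_k)$, where $w=dq_x/dp$. We write $q^\mrc_x$ for the law of $z_K$. The next theorem says that, for most lists of candidates, averages under $\pi^\mrc$ are close to averages under $q_x$. It is proved in Appendix~\ref{app:mrc} by Chebyshev's inequality.

\begin{theorem}[Utility of \MRC]\label{thm:mrc}
Suppose that $0<w\le e^\eps$ and that $f$ has finite variance $\sigma^2$ under $q_x$. If $\alpha\in(0,1)$ and $N\ge e^\eps/\alpha^3$, then with probability at least $1-2\alpha$ over the candidates,
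\[
\Big|\sum_{k}\pi^\mrc(k)f(z_k)-\E_{q_x}[f]\Big|\le\frac{\alpha\sigma}{1-\alpha}.
\]
\end{theorem}

Theorem 3.1 of \citet{SCBKT22} follows by taking $f(z)=\|z-x\|^2$, for which $\sigma^2\le\E_{q_x}\|z-x\|^4$. Their parameters satisfy $N=e^\eps2^{4c\eps}$ and $2^{-c\eps}\le\alpha^2$, so $N\ge e^\eps/\alpha^8$.

\subsection{Modified Minimal Random Coding (\texorpdfstring{\MMRC}{MMRC})}

The normalizing sum of \MRC{} depends on $x$, which can cost a factor of two in the privacy parameter. \MMRC{} avoids this loss on the following class, which contains \PU{} and \Subsel.

\begin{definition}[Cap-based mechanisms]\label{def:cap}
A mechanism $q$ is cap-based with reference law $p$ if there are constants $b<1<a\le e^\eps b$ and sets $\Cp\subseteq\cZ$ such that $dq_x/dp$ equals $a$ on $\Cp$ and $b$ elsewhere.\footnote{\citet{SCBKT22} also require $p$ to be uniform and $p(\Cp)\ge b/(2a)$; we need neither condition. We omit the trivial case $q_x=p$, in which both schemes choose $K$ uniformly and are exact.}
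\end{definition}

Since $q_x$ has total mass one, $\mu=p(\Cp)\in(0,1)$ does not depend on $x$, and
\begin{equation}\label{eq:norm}
1-b=(a-b)\mu,\qquad a-1=(a-b)(1-\mu).
\end{equation}
Let $\theta$ be the fraction of candidates in $\Cp$, so that $N\theta\sim\mathsf{Binom}(N,\mu)$. \MMRC{} draws $K$ from the following distribution $\pi^\mmrc$.
\begin{itemize}
\item If $\theta\le\mu$, each candidate in the cap has probability $a/N$, and the others share the rest equally.
\item If $\theta>\mu$, each candidate outside the cap has probability $b/N$, and the others share the rest equally.
\end{itemize}
This is Algorithm 2 of \citet{SCBKT22}, whose thresholds are $t_u=a/N$ and $t_l=b/N$. We write $q_x^\mmrc$ for the law of $z_K$. The two cases combine into
\begin{equation}\label{eq:pi}
\pi^\mmrc(k)=\frac{b+(a-b)\tau_k}{N},\qquad
\tau_k=\begin{cases}\min\{\theta,\mu\}/\theta&\text{if }z_k\in\Cp,\\[2pt]
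(\mu-\theta)_+/(1-\theta)&\text{if }z_k\notin\Cp.\end{cases}
\end{equation}
In words, the user distributes a budget of $N\mu$ among the candidates, at most one unit to each, serving those in the cap first. Appendix~\ref{app:privacy} verifies~\eqref{eq:pi}, from which privacy is immediate.

\begin{theorem}[Privacy of \MMRC]\label{thm:privacy}
For every cap-based mechanism and every $N\ge1$, the index sent by \MMRC{} is $\eps$-LDP for each fixed list of candidates.
\end{theorem}

The next theorem is the key step. The density of $z_K$ is constant on the cap and constant off it, so it suffices to compute the single number $\Pr(z_K\in\Cp)$. See Appendix~\ref{app:mixture} for the proof.

\begin{theorem}[Output law of \MMRC]\label{thm:mixture}
For every cap-based mechanism, every $N\ge1$ and every input $x$,
\begin{equation}\label{eq:mixture}
q_x^\mmrc=(1-\eta)\,q_x+\eta\,p,\qquad\text{where}\qquad
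\eta\coloneqq\frac{\E[(\mu-\theta)_+]}{\mu(1-\mu)}\le\frac1{2\sqrt{N\mu(1-\mu)}} .
\end{equation}
The weight $\eta\in[0,1]$ depends only on $N$ and $\mu$, and $\eta<1$ when $N\ge2$.
\end{theorem}

So $q_x^\mmrc$ lies on the line segment from $q_x$ to $p$. Appendix~\ref{app:utility} shows by concavity that $q_x^\mrc$ lies on the same segment, between $q_x$ and $q_x^\mmrc$.

\begin{theorem}[Utility of \MMRC]\label{thm:utility}
In the same setting, $q_x^\mrc=(1-\eta')q_x+\eta'p$ for some $\eta'\in[0,\eta]$ independent of $x$, and
\[
\TV{q_x^\mmrc-q_x^\mrc}\le\TV{q_x^\mmrc-q_x}\le\frac{\sinh(\eps/2)}{2\sqrt N}.
\]
\end{theorem}

If $\rho\in(0,1)$ and $N\ge2(e^\eps-1)^2\rho^{-2}\ln(2/\rho)$, the right side is at most $\rho/4$, because $\sinh(\eps/2)\le(e^\eps-1)/2$ and $2\ln2>1$. Consequently,
\[
\E_{q_x^\mmrc}\|z-x\|^2\le\E_{q_x^\mrc}\|z-x\|^2+\frac\rho4\,\sup_{z}\|z-x\|^2 ,
\]
and the same holds with $q_x$ in place of $q_x^\mrc$. This implies Theorem 3.5 of \citet{SCBKT22}, which has the larger coefficient $\sqrt{\rho(1+\eps)/2}$.

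Both estimation problems will be handled by the following consequence of~\eqref{eq:mixture}, proved in Appendix~\ref{app:debias}.

\begin{lemma}[Debiasing]\label{lem:debias}
Let $q$ be cap-based with $\cX,\cZ\subseteq\mathbb{R}^d$, and let $N\ge2$ and $\bar z=\E_p[z]$. Suppose there are $u\in\mathbb{R}^d$ and constants $m>0$, $L$, $v$ such that, for all $x\in\cX$ and $z\in\cZ$,
\[
\E_{q_x}[z-\bar z]=m(x-u),\qquad\|z-\bar z\|=L,\qquad\|x-u\|^2=v .
\]
Then the estimators
\[
\hat x=u+\frac{z-\bar z}{m}\quad(z\sim q_x),\qquad\qquad\hat x^\mmrc=u+\frac{z_K-\bar z}{(1-\eta)m}
\]
are unbiased. Their mean squared errors $R$ and $R^\mmrc$ do not depend on $x$, and
\begin{equation}\label{eq:risk}
R^\mmrc+v=\frac{R+v}{(1-\eta)^2}.
\end{equation}
\end{lemma}

Finally, adding one auxiliary coordinate to the output makes any $\eps$-LDP mechanism cap-based. This gives the following extension, proved in Appendix~\ref{app:general}.

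\begin{corollary}[Arbitrary mechanisms]\label{cor:general}
For every $\eps$-LDP mechanism $q$ and every $N\ge1$, there is an $\eps$-LDP protocol with shared randomness and messages in $[N]$ whose output law, on each input $x$, is within $\sinh(\eps/2)/(2\sqrt N)$ of $q_x$ in total variation.
\end{corollary}

\section{Mean Estimation}\label{sec:mean}

Suppose that $n$ users hold unit vectors $x_1,\dots,x_n$. The server estimates $\frac1n\sum_ix_i$ by $\frac1n\sum_i\hat x_i$, with error
\begin{equation}\label{eq:r}
r=\sup_{x_1,\dots,x_n}\E\Big\|\frac1n\sum_i\hat x_i-\frac1n\sum_ix_i\Big\|^2 .
\end{equation}
For independent unbiased reports, each with mean squared error $R$, we have $r=R/n$. We write $r_{\mathsf{ME}}^\pu$ for the error of \PU{} and $r_{\mathsf{ME}}^\mmrc$ for that of its compressed version.

\subsection{Debiasing}

Lemma~\ref{lem:debias} applies with $u=\bar z=0$, $L=v=1$ and $m=m_\pu$. Hence $\hat x^\mmrc=z_K/((1-\eta)m_\pu)$ is unbiased. This is the estimator of \citet{SCBKT22}. Indeed, they obtain their scaling factor by replacing $p_0$ in~\eqref{eq:mpu} with $\Pr(z_K\in\Cp)=(1-\eta)p_0+\eta\mu$, which multiplies $m_\pu$ by $1-\eta$.

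\subsection{Simulating \texorpdfstring{\PU}{PrivUnit2}}

Privacy forces $\mu\ge1/(1+e^\eps)$. Substituting this into~\eqref{eq:mixture} and~\eqref{eq:risk} gives the following theorem; see Appendix~\ref{app:pu}.

\begin{theorem}\label{thm:pu}
Let $\lambda>0$. Then
\[
r_{\mathsf{ME}}^\mmrc\le(1+\lambda)^2\,r_{\mathsf{ME}}^\pu+\frac{\lambda(2+\lambda)}{n}
\qquad\text{whenever}\qquad
N\ge\cosh^2(\eps/2)\,\frac{(1+\lambda)^2}{\lambda^2}.
\]
\end{theorem}

Since $\cosh^2(\eps/2)\le e^\eps$, a message of $\lceil\eps/\ln2+2\log_2(1+1/\lambda)\rceil$ bits suffices. Theorem 4.1 of \citet{SCBKT22} assumes
\[
N\ge\frac{e^{2\eps}}2\Big(\frac{2(1+\lambda)}{\lambda(p_0-1/2)}\Big)^2\ln\frac{4(1+\lambda)}{\lambda(p_0-1/2)},
\]
a threshold larger than $8e^{2\eps}(1+\lambda)^2/\lambda^2$. Its conclusion has $(2+\lambda)^2/n+2(1+\lambda)(2+\lambda)\sqrt{r_{\mathsf{ME}}^\pu/n}$ in place of our last term. It therefore follows from Theorem~\ref{thm:pu}.

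\section{Frequency Estimation}\label{sec:freq}

Now each $x_i$ is a standard basis vector, so $\frac1n\sum_ix_i$ is the empirical distribution of the users' symbols. We write $r_{\mathsf{FE}}^\sss$ and $r_{\mathsf{FE}}^\mmrc$ for the error~\eqref{eq:r} of \Subsel{} and of its compressed version.

\subsection{Debiasing}

By~\eqref{eq:xss}, Lemma~\ref{lem:debias} applies with $u=\mathbf{1}/d$, $\bar z=su$, $L^2=s(d-s)/d$, $v=1-1/d$ and $m=m_\sss$. The resulting unbiased estimator is again that of \citet{SCBKT22}. Their constants are those of~\eqref{eq:mss} with $p_0$ replaced by $\Pr(z_K\in\Cp)$, which multiplies $m_\sss$ by $1-\eta$ and preserves the second equality in~\eqref{eq:xss}.

\subsection{Simulating \texorpdfstring{\Subsel}{Subset Selection}}

A purely multiplicative bound requires $\eta$ to be small relative to $R$ as well. The variance of a single coordinate gives a sufficient lower bound on $R$; see Appendix~\ref{app:ss}.

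\begin{theorem}\label{thm:ss}
Let $\lambda>0$. Then
\[
r_{\mathsf{FE}}^\mmrc\le(1+4\lambda+5\lambda^2+2\lambda^3)\,r_{\mathsf{FE}}^\sss
\qquad\text{whenever}\qquad
N\ge\frac{7s}{d}\,e^{2\eps}\,\frac{(1+\lambda)^2}{\lambda^2}.
\]
\end{theorem}

Theorem 5.1 of \citet{SCBKT22} has the same conclusion and assumes
\[
N\ge\frac{2(e^\eps+1)^2(1+\lambda)^2}{0.24^2\lambda^2}\ln\frac{8(1+\lambda)}{0.24\lambda}.
\]
This threshold exceeds ours for all $d$, $\eps$ and $\lambda$, since $2/0.24^2>7$, the logarithm exceeds one, and $s\le d$. When $d\ge1+e^\eps$, we have $s/d\le2e^{-\eps}$, so $N\ge14e^\eps(1+\lambda)^2/\lambda^2$ already suffices.

\begin{remark}
The proofs of Theorems~\ref{thm:pu} and~\ref{thm:ss} use only the mixture form and the upper bound on $\eta$. By Theorem~\ref{thm:utility}, both error bounds therefore hold for \MRC{} debiased with $\eta'$. This also recovers Theorems E.1 and H.1 of \citet{SCBKT22}.
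\end{remark}

\section{Conclusion and Future Work}

In distribution, \MMRC{} replaces the private report by pure noise with a known probability $\eta$. This one fact accounts for its bias, for the correction of that bias, and for its accuracy on both estimation tasks. We close with two questions.

\medskip
\noindent\textbf{Number of candidates.} The event $\theta=0$ alone gives $\eta\ge(1-\mu)^{N-1}\ge1-N\mu$. For \Subsel{} with $d\ge1+e^\eps$, having $\eta\le1/2$ thus requires $N\ge e^\eps/4$, so the order $e^\eps$ is tight for \MMRC. The dependence on $\lambda$ comes from the fluctuations of $\theta$. How far can dependent candidates reduce it, uniformly in $d$?

\medskip
\noindent\textbf{Exact simulation.} \citet{BL26} exhibit channels for which exact simulation at the original privacy level needs a number of bits that grows with the dimension. The error in Corollary~\ref{cor:general} therefore cannot be removed in general. Is $N^{-1/2}$ the best rate that holds for all mechanisms?

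\appendix
\section*{Appendix}

\textbf{Organization.} Appendix~\ref{app:mrc} treats \MRC. Appendices~\ref{app:mmrc}, \ref{app:pu} and~\ref{app:ss} prove the main result: first the general facts about \MMRC, then the bounds for \PU{} and \Subsel. Appendix~\ref{app:general} gives the extension to arbitrary mechanisms.

\section{Minimal Random Coding}\label{app:mrc}

\begin{proof}[Proof of Theorem~\ref{thm:mrc}]
The quantity to be bounded is $|A|/W$, where
\[
A=\frac1N\sum_kw(z_k)\big(f(z_k)-\E_{q_x}[f]\big),\qquad W=\frac1N\sum_kw(z_k).
\]
We have $\E[A]=0$ and $\E[W]=1$. Since $w^2\le e^\eps w$ and $e^\eps/N\le\alpha^3$, we also have $\Var(A)\le\alpha^3\sigma^2$ and $\Var(W)\le\alpha^3$. By Chebyshev's inequality, each of the events $|A|>\alpha\sigma$ and $W<1-\alpha$ has probability at most $\alpha$.
\end{proof}

\section{Modified Minimal Random Coding}\label{app:mmrc}

\subsection{Privacy}\label{app:privacy}

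\begin{proof}[Proof of~\eqref{eq:pi} and Theorem~\ref{thm:privacy}]
The numbers $\tau_k$ lie in $[0,1]$ and have average $\min\{\theta,\mu\}+(\mu-\theta)_+=\mu$. By~\eqref{eq:norm}, the weights in~\eqref{eq:pi} therefore sum to $b+(a-b)\mu=1$. They are constant on the cap and constant off it. They equal $a/N$ on the cap if $\theta\le\mu$, and $b/N$ off the cap if $\theta>\mu$. Hence they are the weights of \MMRC.

For every input and every list of candidates, each weight lies in $[b/N,a/N]$. Changing the input thus changes it by a factor of at most $a/b\le e^\eps$.
\end{proof}

\subsection{The output law}\label{app:mixture}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Condition on which candidates lie in $\Cp$. Then $K$ is independent of the candidates, and each candidate has law $p(\cdot\mid\Cp)$ or $p(\cdot\mid\Cp^c)$. So $q_x^\mmrc$ is a mixture of these two laws, as are $q_x$ and $p$. It therefore suffices to check the identity on the single event $\Cp$.

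Summing~\eqref{eq:pi} over the cap shows that, given the candidates, this event has probability $h(\theta)\coloneqq b\theta+(a-b)\min\{\theta,\mu\}$. Hence
\begin{equation}\label{eq:capmass}
q_x^\mmrc(\Cp)=\E[h(\theta)]
\overset{(i)}{=}a\mu-(a-b)\,\E[(\mu-\theta)_+]
\overset{(ii)}{=}a\mu-\eta\mu(a-1)
=(1-\eta)\,a\mu+\eta\mu,
\end{equation}
where $(i)$ uses $\E[\theta]=\mu$ and $\min\{\theta,\mu\}=\mu-(\mu-\theta)_+$, and $(ii)$ uses the definition of $\eta$ and~\eqref{eq:norm}. The right side is $(1-\eta)q_x(\Cp)+\eta p(\Cp)$, as required.

Since $\theta-\mu$ has mean zero and variance $\mu(1-\mu)/N$,
\[
\E[(\mu-\theta)_+]=\tfrac12\,\E|\theta-\mu|\le\tfrac12\sqrt{\mu(1-\mu)/N},
\]
which is the bound in~\eqref{eq:mixture}. Finally, $(\mu-\theta)_+\le\mu(1-\theta)$, with strict inequality for $0<\theta<1$. Taking expectations gives $\eta\le1$, and $\eta<1$ if $N\ge2$.
\end{proof}

\subsection{Utility}\label{app:utility}

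\begin{proof}[Proof of Theorem~\ref{thm:utility}]
The same conditioning shows that $q_x^\mrc$ is a mixture of $p(\cdot\mid\Cp)$ and $p(\cdot\mid\Cp^c)$. Given the candidates, \MRC{} selects the cap with probability $g(\theta)=a\theta/(b+(a-b)\theta)$. This function is concave, and $h$ is its piecewise linear interpolant at $0$, $\mu$ and $1$. Thus $h\le g$, and by Jensen's inequality,
\[
q_x^\mmrc(\Cp)=\E[h(\theta)]\le\E[g(\theta)]\le g(\mu)=q_x(\Cp).
\]
Since $q_x^\mrc(\Cp)=\E[g(\theta)]$, this gives $\eta'\in[0,\eta]$ and the first inequality.

For the second, $\TV{q_x-p}=(a-1)\mu=(a-b)\mu(1-\mu)$. By~\eqref{eq:mixture} and~\eqref{eq:norm},
\[
\TV{q_x^\mmrc-q_x}=\eta\,\TV{q_x-p}\le\frac{(a-b)\sqrt{\mu(1-\mu)}}{2\sqrt N}=\frac{\sqrt{(a-1)(1-b)}}{2\sqrt N}.
\]
Finally, $(a-1)(1-b)\le e^\eps(b-e^{-\eps})(1-b)\le e^\eps(1-e^{-\eps})^2/4=\sinh^2(\eps/2)$.
\end{proof}

\subsection{Debiasing}\label{app:debias}

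\begin{proof}[Proof of Lemma~\ref{lem:debias}]
Since $\E_p[z-\bar z]=0$, identity~\eqref{eq:mixture} gives $\E[z_K-\bar z]=(1-\eta)m(x-u)$. So both estimators are unbiased. Any unbiased estimator $y$ of $x$ satisfies $\E\|y-x\|^2+\|x-u\|^2=\E\|y-u\|^2$. Hence $R+v=L^2/m^2$ and $R^\mmrc+v=L^2/((1-\eta)m)^2$.
\end{proof}

\section{Simulating \texorpdfstring{\PU}{PrivUnit2}}\label{app:pu}

\begin{proof}[Proof of Theorem~\ref{thm:pu}]
As $p_0\ge1/2$, we have $(1-\mu)/\mu\le a/b\le e^\eps$. Thus $1/(1+e^\eps)\le\mu\le1/2$, and
\[
4\mu(1-\mu)\ge\frac{4e^\eps}{(1+e^\eps)^2}=\frac1{\cosh^2(\eps/2)}.
\]
By~\eqref{eq:mixture}, $\eta\le\cosh(\eps/2)/\sqrt N\le\lambda/(1+\lambda)$, that is, $1/(1-\eta)\le1+\lambda$. Then~\eqref{eq:risk} with $v=1$ gives
\[
R^\mmrc\le(1+\lambda)^2(R+1)-1=(1+\lambda)^2R+\lambda(2+\lambda).
\]
Dividing by $n$ completes the proof.
\end{proof}

\section{Simulating \texorpdfstring{\Subsel}{Subset Selection}}\label{app:ss}

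\begin{proof}[Proof of Theorem~\ref{thm:ss}]
Since $d/(1+e^\eps)\le s\le\lceil d/2\rceil\le2d/3$, we have $e^{-\eps}/2\le\mu\le2/3$. Next,
\[
R\overset{(i)}{\ge}\frac{p_0(1-p_0)}{m_\sss^2}
\overset{(ii)}{\ge}\frac{1-p_0}{p_0}=\frac{1-\mu}{e^\eps\mu}\ge\frac1{3e^\eps\mu},
\]
where $(i)$ keeps only the variance of the coordinate $\langle\hat x^\sss,x\rangle$, and $(ii)$ uses $0<m_\sss\le p_0$ from~\eqref{eq:mss}. The last quantity is also less than one. Using~\eqref{eq:mixture}, then $N\ge7\mu e^{2\eps}(1+\lambda)^2/\lambda^2$ and $3/28<1/9$, we obtain
\[
\eta\le\sqrt{\frac3{4N\mu}}\le\frac\lambda{1+\lambda}\cdot\frac1{3e^\eps\mu}\le\frac\lambda{1+\lambda}\min\{1,R\}.
\]
So $1/(1-\eta)\le1+\lambda$ and $\eta\le\lambda R$. As $v\le1$, equation~\eqref{eq:risk} yields
\[
R^\mmrc=\frac{R+v\eta(2-\eta)}{(1-\eta)^2}\le(1+\lambda)^2(1+2\lambda)R=(1+4\lambda+5\lambda^2+2\lambda^3)R .
\]
Dividing by $n$ completes the proof.
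\end{proof}

\section{Arbitrary Mechanisms}\label{app:general}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Fix $x_0\in\cX$ and let $f_x=dq_x/dq_{x_0}$. Let $\ell$ be the essential infimum of the family $\{f_x\}$. It is the pointwise infimum of a countable subfamily, so privacy gives $\ell\le f_x\le e^\eps\ell$ almost everywhere, for each $x$. In particular, $\ell\ge e^{-\eps}$ almost everywhere. Set
\[
b=\int\ell\,dq_{x_0},\qquad a=e^\eps b,\qquad dp=(\ell/b)\,dq_{x_0}.
\]
Then $w_x=dq_x/dp$ lies in $[b,a]$ almost everywhere and has mean one under $p$. If $a=1$ or $b=1$, then $q_x=p$ for all $x$, and no message is needed.

Otherwise $b<1<a$. On $\cZ\times[0,1]$, take the reference law $p\otimes\mathrm{Unif}[0,1]$ and the density equal to $a$ on
\[
\Cp=\{(z,t):b+(a-b)t\le w_x(z)\}
\]
and to $b$ elsewhere. Integrating over $t$ gives $w_x(z)$, so this is a cap-based mechanism whose first coordinate has law $q_x$. Compress it with \MMRC{} and let the server discard $t$. The message is $\eps$-LDP by Theorem~\ref{thm:privacy}. The error bound follows from Theorem~\ref{thm:utility}, since discarding a coordinate cannot increase total variation distance.
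\end{proof}

\end{document}
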